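# Optimal accuracy exponents for learning ground-state energies of lattice Hamiltonians without a gap assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number $m$ of physical parameters, kernel methods predict Lipschitz ground-state properties to error $\varepsilon$ from polynomially many samples, even across phase transitions [Che, Gneiting and Nori, arXiv:2304.04353]. The degree of that polynomial grows linearly with $m$. We determine the best possible degree for the energy density of an unknown finite-range Hamiltonian on a $D$-dimensional lattice. The Hamiltonian is affine in the parameters and need not be gapped or translation invariant. For mean absolute error $\varepsilon$ over the parameter cube, the worst-case number of energy values required is $\varepsilon^{-\alpha+o(1)}$, where $\alpha=\min\{m/2,D\}$ for $D\ge2$ and $\alpha=\min\{m/2,\,2m/(m+2)\}$ for chains. Locality therefore stops the growth of the exponent with $m$. Predictors that are linear in the data cannot benefit from this: their optimal exponent is $m/2$, and nonnegative weights attain it. If pseudorandom functions exist, $m/2$ is also optimal for polynomial-time learners. For the uniform error from random samples, the optimal exponent is $m$. The mean-error lower bounds come from lattice models that write an arbitrary table of bits into their energy landscape through a locally decodable code.

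## I. Introduction

Ground-state properties are expensive to compute or measure, and they are usually wanted over a whole range of fields and couplings. It is natural to determine them at a few parameter values and let a learning algorithm supply the rest. Huang *et al.* [1] put this strategy on a rigorous footing for gapped Hamiltonians. Later works [2–4] used geometric locality to reduce the amount of data, assuming a gap or a decay of correlations.

Che, Gneiting and Nori [5] studied the regime in which the number $m$ of parameters is fixed and the error $\varepsilon$ is small. Using positive good kernels (PGKs), they obtained a polynomial sample complexity from a continuity assumption, with no gap required. Their first example is the energy per qubit of an $XY$ chain, which has kinks at level crossings. For Lipschitz targets their explicit bounds scale as $\varepsilon^{-4m-4}$ for the Fejér kernel and, up to logarithms, as $\varepsilon^{-2m-2}$ for the Gaussian kernel. This leaves two questions. Must the degree grow with $m$? Is anything lost by using a kernel?

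In this work we answer both questions for the energy density of lattice Hamiltonians that are affine in the parameters. For the uniform error from random samples, the degree must grow with $m$. For the mean error it never exceeds $\max\{2,D\}$, and we find its exact value for every $m$ and $D$. Predictors linear in the data, including all PGK predictors, are polynomially suboptimal as soon as $m>2D$.

The exponent $D$ has a simple origin. Cutting the lattice into boxes of side $1/\varepsilon$ changes the energy density by $O(\varepsilon)$, and one box has about $\varepsilon^{-D}$ couplings. It is less clear that so many couplings can matter independently, since each shifts the energy density of the box by only $O(\varepsilon^{D})$. Our main construction shows that they can. Such a box can store nearly $\varepsilon^{-D}$ bits, and $2D$ external fields can select any one of them and amplify it to an energy density of nearly $\varepsilon$.

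## II. Setting and model

Consider the lattice $\{1,\dots,L\}^D$ with $n=L^D$ sites, each a unit cell of $b$ qubits. For $x\in\mathcal X=[0,1]^m$ let

$$H(x)=H_0+\sum_{j=1}^m x_jH_j,\qquad H_j=\sum_v h_{v,j}.\tag{1}$$

Each $h_{v,j}$ is Hermitian, has norm at most one, and acts on the sites within $\ell_\infty$-distance one of $v$. The target is the ground-state energy density

$$f(x)=\lambda_{\min}(H(x))/n.\tag{2}$$

Let $\mathcal F$ be the class of all such functions, over all $L$. Equation (2) defines $f$ on all of $\mathbb R^m$, where it is concave and $1$-Lipschitz in each coordinate.

The numbers $m,D,b$ are constants. Upper bounds hold for every $b$. **All lower bounds assume $b\ge b_0(D)$** for a constant $b_0(D)$, which amounts to allowing a sufficiently large fixed interaction range between qubits. The letters $c,C$ denote positive constants, and $\tilde O$ hides logarithmic factors.

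The learner does not know the Hamiltonian. As in the energy example of [5], it receives a training set $\mathcal S=\{x_i,y_i\}_{i=1}^N$, with $x_i$ drawn independently from a distribution $\mu$ and $y_i=f(x_i)$. Unless stated otherwise, $\mu$ is uniform on $\mathcal X$. The mean error of a prediction $\hat f$ is

$$\mathcal E=\mathbb E_{x\sim\mu}|\hat f(x)-f(x)|.\tag{3}$$

We call a predictor *linear* if

$$\hat f(x)=w_0(x)+\sum_{i=1}^N w_i(x)\,y_i,\tag{4}$$

where the weights may depend on $x_1,\dots,x_N$ but not on the labels. This covers PGKs, the Dirichlet kernel of [1], and kernel ridge regression with label-independent hyperparameters.

## III. Programmable energy landscapes

Let $s\ge4$ be a power of two. An *address* is a vector $a\in\{0,\dots,s-1\}^m$, with center $c_a=(a+\frac12\mathbf 1)/s$. For a Boolean function $\theta$ of the address, define

$$\Phi_\theta(x)=\min_a\Big[\phi(a,x)+\frac{\theta(a)}{4s^2}\Big],\qquad \phi(a,x)=|c_a|^2-2c_a\cdot x.\tag{5}$$

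This is a landscape of $s^m$ competing phases, in which $\theta(a)$ raises the energy of phase $a$ slightly.

Let $\mathcal A_0$ be the set of the $K=(s/2)^m$ addresses whose coordinates are all even, and let $I_a=\{x:\|x-c_a\|_\infty\le 1/(4s)\}$. The landscapes have three properties, proved in Appendix C.

**(I) One bit per point.** If $\theta$ vanishes outside $\mathcal A_0$, then

$$\Phi_\theta=\Phi_0+\sum_{a\in\mathcal A_0}\theta(a)\,\psi_a,\tag{6}$$

where the functions $\psi_a$ do not depend on $\theta$ and have disjoint closed supports.

**(II) Plateaus.** The function $\psi_a$ equals $1/(4s^2)$ on $I_a$ and vanishes on $I_{a'}$ for every address $a'\ne a$.

**(III) Realizability.** Put $d=\min\{m,2D\}$. For every $\beta>0$ there is $\zeta>0$ such that the following holds for all large $s$. Suppose that

$$\theta(a)=g\big(a,T(a_1,\dots,a_d)\big),\tag{7}$$

where $T$ is an *arbitrary* table of $s^d$ bits and $g$ is a Boolean circuit of size at most $s^\zeta$. Then $s^{-\beta}\Phi_\theta\in\mathcal F$. The lattice size is polynomial in $s$ and independent of $T$ and $g$. For $D\ge2$ the Hamiltonian is classical.

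## IV. Results

Define

$$\alpha=\begin{cases}\min\{m/2,\;D\},&D\ge2,\\[2pt] \min\{m/2,\;2m/(m+2)\},&D=1.\end{cases}\tag{8}$$

**Theorem 1 (Optimal learning of ground-state energies).**

**Given:** A training set for an unknown $f\in\mathcal F$.

**Goal:** Achieve $\mathcal E\le\varepsilon$ with probability at least $1-\delta$.

**Result (Sample complexity):**

(a) $N=\tilde O(\varepsilon^{-\alpha})\log(2/\delta)$ samples suffice, independently of $n$, even if each label has an error of up to $\varepsilon/8$. For $m\ge2$ this holds for every distribution $\mu$.

(b) For uniform $\mu$, $\delta=1/3$, any $\eta>0$ and all sufficiently small $\varepsilon$, every learner needs $N\ge\varepsilon^{-\alpha+\eta}$. This remains true if it chooses the points $x_i$ adaptively and receives exact labels.

For $m\ge2$, the learner in (a) outputs any member of $\mathcal F$ that fits the data. We do not give an efficient way to find one. The next theorem explains why none should be expected when $m>2D$.

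**Theorem 2 (Kernel predictors and efficient learners).**

**Given:** A training set for an unknown $f\in\mathcal F$, with uniform $\mu$.

**Goal:** Achieve $\mathbb E\,\mathcal E\le\varepsilon$, where the expectation is over the training set and the learner's randomness.

**Result (Sample complexity):** Fix any $\eta>0$.

(a) A polynomial-time linear predictor, with $w_0=0$ and nonnegative weights summing to one, achieves the goal with $N=O(\varepsilon^{-m/2}\log\varepsilon^{-1})$.

(b) Every linear predictor needs $N\ge\varepsilon^{-m/2+\eta}$ for all sufficiently small $\varepsilon$.

(c) Suppose that pseudorandom functions secure against polynomial-time classical (quantum) algorithms exist. Then no classical (quantum) learner with training and prediction time $\mathrm{poly}(1/\varepsilon)$ achieves the goal with $N\le\varepsilon^{-m/2+\eta}$ for all small $\varepsilon$.

Thus positivity of the weights, the physical constraint emphasized in [5], costs nothing in the exponent among linear predictors. Linearity does have a cost. The weights in (a) are adapted to the sample positions and are not translation invariant.

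The last result is elementary. It shows that Theorem 1 needs the mean error.

**Proposition 3 (Uniform error).** From uniformly random samples, achieving $\sup_{x\in\mathcal X}|\hat f(x)-f(x)|\le\varepsilon$ with probability $2/3$ for every $f\in\mathcal F$ requires $N=\Omega(\varepsilon^{-m})$, and $N=O(\varepsilon^{-m}\log\varepsilon^{-1})$ suffices.

The upper bounds of Theorems 1 and 2 are proved in Appendix B. Their lower bounds and Proposition 3 are proved in Appendix D.

## V. Comparison with existing results

The table lists the exponent of $1/\varepsilon$ for the class $\mathcal F$ with uniformly random samples.

| Guarantee | Exponent | $m=10,\ D=2$ |
|---|---|---|
| Gaussian PGK bound of [5], uniform error | $2m+2$ | 22 |
| Optimal, uniform error | $m$ | 10 |
| Optimal linear predictor, mean error | $m/2$ | 5 |
| Optimal, mean error | $\alpha$ | 2 |

The guarantees of [1–4] allow many parameters and individual local observables, but need a gap or a related assumption. The lower bound of [1] requires $m$ to grow with $1/\varepsilon$, so it does not apply here. Recent work on locating phase transitions [6,7] concerns different tasks with access to the quantum system.

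The exponent $m/2$ is that of Bronshtein's entropy bound for all Lipschitz concave functions [8], and Theorem 2(a) is a routine consequence of concavity. To our knowledge, the improvement from $m/2$ to $\alpha$ is new, as are the matching lower bounds within lattice Hamiltonians.

Several tools are borrowed. The upper bound combines block decompositions [9], Maurey's sampling method as used for convex hulls [10], polytope approximation [11], and an Occam argument [12]. The construction uses local decoding of Reed–Muller codes [13], routing through a grid in the spirit of [14], and, for chains, the Hamiltonian of [15]. Computations were encoded in phase diagrams, for a different purpose, in [16]. Gaps between linear and nonlinear estimators [17], and gaps derived from cryptography [18,19], are known for other function classes.

## VI. Learning order parameters

The observables conjugate to the parameters are $o_j(x)=\mathrm{Tr}[H_j\rho(x)]/n$, where $\rho(x)$ is any ground state. An example is the magnetization conjugate to a field. These functions jump at first-order transitions, so a continuity assumption does not cover them.

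**Corollary 4.** Let $D\ge2$, let $\mu$ be uniform, and let each sample contain the exact values of $f,o_1,\dots,o_m$ at $x_i$. The number of samples needed to predict every $o_j$ to mean absolute error $\varepsilon$, with probability $2/3$, is $\varepsilon^{-\min\{m,2D\}+o(1)}$. The upper bound uses only the energies.

The proof is in Appendix E.

## VII. Conclusion

We have determined the accuracy exponent for learning the energy density of affine families of lattice Hamiltonians. In mean error, locality bounds this exponent independently of the number of parameters, whatever phase transitions occur. Linear predictors cannot use this structure, and neither can efficient learners if pseudorandom functions exist.

The bounds concern the worst case and leave a factor $\varepsilon^{o(1)}$ undetermined. The hard instances are engineered and are not translation invariant. Our lower bounds do not cover training sets that contain entire ground states. The chain construction is quantum, and we do not know whether classical chains have the same exponent.

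## Appendix A: List of symbols

| Symbol | Description |
|---|---|
| $m,\ D,\ n$ | Number of parameters, spatial dimension, number of sites |
| $f,\ \mathcal F$ | Energy density and the class of all energy densities |
| $\mathcal E$ | Mean absolute prediction error |
| $\alpha,\ d$ | Exponent (8), and $\min\{m,2D\}$ |
| $s,\ \mathcal A_0,\ K$ | Resolution, set of even addresses, and its size |
| $\Phi_\theta,\ \psi_a,\ I_a$ | Landscape, bump and plateau |
| $G,\ V(z)$ | Size of a grid program, and number of violated edges |

## Appendix B: Proofs of the upper bounds

### 1. Summary of main ideas

We write $f$ as a sum over dyadic length scales. The contribution of scale $2^k$ is an average of boundary corrections of size $O(2^{-k})$, each specified by $O(2^{kD})$ couplings. A few sampled blocks approximate this average, which gives a short description of $f$. For chains we first subtract an interpolant, which reduces the variance of the sampling. Short descriptions then imply generalization.

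### 2. Bounding the approximation error

We use the Bronshtein–Ivanov theorem [11]: a convex body inside a fixed ball of $\mathbb R^{m+1}$ is within Hausdorff distance $\tau$ of a polytope with $O(\tau^{-m/2})$ vertices.

**Lemma 1.** Let $F$ be concave on $\mathbb R^m$, with $|F(0)|$ and Lipschitz constant $O(1)$, and let $0<\tau\le1$. There are $O(\tau^{-m/2})$ nodes $\xi_i\in[-2,3]^m$ and weights $\pi_i(x)\ge0$, all specified by $O(\tau^{-m/2}\log(2/\tau))$ bits, such that for $x\in\mathcal X$

$$\sum_i\pi_i(x)=1,\qquad\sum_i\pi_i(x)\xi_i=x,\qquad F(x)-\Pi F(x)\le C\tau .$$

Here $\Pi u(x)=\sum_i\pi_i(x)u(\xi_i)$.

*Proof.* Let $B=\{(x,y):x\in[-1,2]^m,\ -C_0\le y\le F(x)\}$, with $C_0$ a large constant. Apply [11] and round the vertices to a grid of spacing $c\tau$. This gives a polytope $P$ within distance $\tau$ of $B$, specified by the stated number of bits. Its vertices $(\xi_i,\gamma_i)$ satisfy $\gamma_i\le F(\xi_i)+C\tau$.

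For $x\in\mathcal X$, the closed ball of radius $\tau$ about $(x,F(x)-C\tau)$ lies in $B$. Its center lies in $P$, since otherwise a separating hyperplane would give a point of $B$ farther than $\tau$ from $P$. Write the highest point of $P$ above $x$ as a convex combination of vertices, by a fixed rule, and let $\pi_i(x)$ be the coefficients. Then $\Pi F(x)\ge\sum_i\pi_i(x)\gamma_i-C\tau\ge F(x)-2C\tau$. ∎

The operator $\Pi$ does not increase the supremum norm, and $u-\Pi u\ge0$ for *every* concave $u$.

**Lemma 2.** For $0<t<1/2$, the class $\mathcal F$ has a $t$-net $\mathcal N_t$ in the supremum norm on $\mathcal X$ with $\log|\mathcal N_t|=\tilde O(t^{-\alpha})$.

*Proof.* It suffices to describe each $f$ to accuracy $O(t\log t^{-1})$ using $\tilde O(t^{-\alpha})$ bits.

Applying Lemma 1 with $F=f$ and $\tau=t$, and storing rounded values at the nodes, costs $\tilde O(t^{-m/2})$ bits. It remains to obtain the exponent $D$ for $D\ge2$, and the exponent $2m/(m+2)$ for $D=1$, $m\ge2$.

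*Decomposition into scales.* Pad the lattice with idle sites to side $2^P<2L$, and multiply all terms by $(2^P/L)^D\le2^D$. This leaves $f$ unchanged. For a dyadic cube $Q$, let $u_Q$ be the ground energy of the terms whose neighborhoods lie in $Q$, divided by $|Q|$. Let $f_k$ be the average of $u_Q$ over cubes of side $2^k$, so that $f_P=f$. All these functions are concave and $O(1)$-Lipschitz.

Let $\bar u_Q$ be the average of $u_{Q'}$ over the $2^D$ children $Q'$ of $Q$, and put $g_Q=u_Q-\bar u_Q$. For single sites set $\bar u_Q=0$, and set $f_{-1}=0$. Only $O(2^{k(D-1)})$ terms cross between the children of a cube of side $2^k$. Hence, on $[-2,3]^m$,

$$|g_Q|\le C2^{-k},\qquad \mathbb E_Q\,g_Q=f_k-f_{k-1},$$

where $\mathbb E_Q$ averages over cubes of side $2^k$. With $k_*=\min\{P,\lceil\log_2t^{-1}\rceil\}$ we obtain $|f-f_{k_*}|\le Ct$.

*Variance reduction.* Fix $\tau\in[t,1]$, and apply Lemma 1 to $F=(k_*+1)^{-1}\sum_{k=0}^{k_*}f_k$. Each $f_k-\Pi f_k$ is nonnegative, so each is at most $C\tau\log t^{-1}$. Put $r_Q=g_Q-\Pi g_Q$. Then $|r_Q|\le C2^{-k}$, and concavity of $u_Q$ and $\bar u_Q$ gives

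$$\mathbb E_Q|r_Q|\le(f_k-\Pi f_k)+(f_{k-1}-\Pi f_{k-1})\le C\tau\log t^{-1}.$$

Therefore, at every $x\in\mathcal X$,

$$\mathbb E_Q\,r_Q(x)^2\le\sigma_k^2:=C2^{-k}\min\{2^{-k},\ \tau\log t^{-1}\}.$$

*Sampling.* Let $\Gamma\subset\mathcal X$ be a grid of spacing $t$. By Bernstein's inequality and a union bound over its $O(t^{-m})$ points, there is a list of

$$M_k=\big\lceil C(\sigma_k^2t^{-2}+2^{-k}t^{-1})\log t^{-1}\big\rceil$$

cubes of side $2^k$ whose average of $r_Q$ is within $t$ of $\mathbb E_Qr_Q$ throughout $\Gamma$.

Store $\Pi$, the values $f_{k_*}(\xi_i)$, and the couplings in all listed cubes, with values and couplings rounded to accuracy $t$. The rounding changes each $r_Q$ by $O(t)$. Since

$$f_{k_*}=\Pi f_{k_*}+\sum_{k=0}^{k_*}\mathbb E_Q\,r_Q,$$

the stored data determine $f$ to accuracy $O(t\log t^{-1})$ on $\Gamma$, and hence on $\mathcal X$. Up to logarithms, the number of bits is

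$$\tau^{-m/2}+\sum_{k\le k_*}2^{kD}M_k\ \lesssim\ \tau^{-m/2}+t^{-D}+t^{-2}\sum_{k\le k_*}2^{k(D-1)}\min\{2^{-k},\tau\}.$$

For $D\ge2$, take $\tau=1$ to get $\tilde O(t^{-D})$. For $D=1$ the bound is $\tilde O(\tau^{-m/2}+t^{-1}+\tau t^{-2})$. When $m\ge2$, the choice $\tau=t^{4/(m+2)}\ge t$ makes this $\tilde O(t^{-2m/(m+2)})$. ∎

### 3. Bounding the generalization error

We prove Theorem 1(a) for $m\ge2$, where $\alpha\ge1$. Put $t_0=\varepsilon/8$. Output any $\hat f\in\mathcal F$ with $|\hat f(x_i)-y_i|\le t_0$ for all $i$. The true $f$ is one such function.

Consider the $J=O(\log\varepsilon^{-1})$ scales $t=t_0,2t_0,4t_0,\dots$ up to the diameter of $\mathcal F$. For $t\ge1/2$ use the net $\mathcal N_{1/4}$. Set $p_t=N^{-1}\log(J|\mathcal N_t|/\delta)$.

A set of measure greater than $p_t$ contains no sample with probability at most $e^{-Np_t}$. Thus, with probability at least $1-\delta$, the following holds at all scales and for all $u\in\mathcal N_t$: if $|u-f|\le3t$ at every sample, then $\mu(|u-f|>3t)\le p_t$.

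The net point nearest to $\hat f$ satisfies this hypothesis. Hence $\mu(|\hat f-f|>4t)\le p_t$. Integrating the tail gives

$$\mathcal E\le4t_0+\sum_t4t\,p_t\le\frac\varepsilon2+\frac{\tilde O(\varepsilon^{1-\alpha})+C\log(J/\delta)}{N}.$$

This is at most $\varepsilon$ for the stated $N$. ∎

### 4. Positive weights

We prove Theorem 2(a), and also Theorem 1(a) for $m=1$. Divide $\mathcal X$ into cubic cells of side $h$. With $N=O(h^{-m}\log\frac1{h\delta})$, every cell contains a sample with probability at least $1-\delta$. If some cell is empty, output $y_1$.

Otherwise proceed as follows. For $x$ in a boundary cell, output a label from that cell. This gives error $O(h)$ on a set of volume $O(h)$.

For any other $x$, take one sample from each of the $2^m$ diagonally adjacent cells. Every closed orthant at $x$ contains one of these samples, so $x$ lies in their convex hull. Use convex weights with $\sum_iw_ix_i=x$, found by a linear program of constant size.

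Let $A\ge f$ be an affine function with $A(x)=f(x)$. The function $A-f$ is convex and nonnegative, so on $x+[-2h,2h]^m$ it is bounded by the sum of its values at the corners. Therefore

$$0\le f(x)-\hat f(x)=\sum_iw_i(A-f)(x_i)\le\sum_{z\in\{\pm2h\}^m}[f(x)-f(x+z)].$$

The terms for $z$ and $-z$ add up to $\Delta(x-z)-\Delta(x)\ge0$, where $\Delta(x)=f(x+z)-f(x)=O(h)$. The sets $\mathcal X$ and $\mathcal X-z$ differ in volume $O(h)$, so this expression integrates to $O(h^2)$.

Hence $\mathcal E=O(h^2)$, and label errors add at most $\varepsilon/8$. Take $h\asymp\sqrt\varepsilon$ with a small constant. For the bound in expectation, also take $\delta=h^2$. ∎

## Appendix C: Constructing the programmable landscapes

### 1. Properties (I) and (II)

We have $\phi(a,x)=|x-c_a|^2-|x|^2$. If $a$ attains the minimum in (5), then $|x-c_a|^2$ exceeds its smallest possible value by at most $1/(4s^2)$. The same then holds in each coordinate, where the smallest possible value is at most $1/(4s^2)$. Thus

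$$\|x-c_a\|_\infty\le\frac1{\sqrt2\,s}<\frac3{4s}.$$

For a given $x$, at most one address in $\mathcal A_0$ meets this condition. If $\theta$ vanishes outside $\mathcal A_0$, then $\Phi_\theta(x)$ depends only on the bit at that address. This proves (I), with $\psi_a=\Phi_{\mathbf 1_a}-\Phi_0$, where $\mathbf 1_a$ is the indicator function of $a$. For $x\in I_a$, the only address of any parity that meets the condition is $a$. This proves (II). ∎

### 2. From grid programs to lattice Hamiltonians

A *grid program of size* $G\ge2$ lives on a grid $\{1,\dots,\ell\}^D$ with $\ell\ge2$. It has three parts.

- Each vertex $v$ holds a register $z_v$ of at most $G$ bits.
- Each edge has a predicate of the registers at its ends.
- Each vertex has a cost $\lambda_v(z_v,x)=\lambda_{v,0}(z_v)+\sum_jx_j\lambda_{v,j}(z_v)$, whose coefficients are multiples of $2^{-G}$ in $[-G,G]$.

The predicates and coefficients are computed by Boolean circuits of size at most $G$, which may vary over the grid. Let $V(z)$ be the number of violated edges. The program *enforces* a function $\Phi$ if, for every $x\in\mathcal X$,

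$$\sum_v\lambda_v(z_v,x)+G\,V(z)\ge\ell^D\Phi(x)\quad\text{for all }z,\tag{C1}$$

with equality for some $z$ having $V(z)=0$.

For chains we use the following result of Aharonov, Gottesman, Irani and Kempe [15, Theorem 1.4 and its construction in Secs. 2 and 4]. Take a circuit on $k'$ qubits initialized to zero. Let it have $R$ rounds of gates on the pairs $(1,2),\dots,(k'-1,k')$, with trivial first and last rounds. There is a nearest-neighbor Hamiltonian with bounded positive semidefinite terms on $R$ consecutive blocks of $k'$ twelve-state particles, with two properties.

- The $i$th gate of a round enters only the term on particles $i,i+1$ of the corresponding block.
- The ground energy is zero if the circuit accepts with certainty, and at least $1/\mathrm{poly}(k'R)$ if it rejects with certainty.

**Lemma 3.** There is a constant $C_1=C_1(m,D)$ with the following property. If a grid program of size $G$ enforces $\Phi$, then $\kappa\Phi\in\mathcal F$ for all $0\le\kappa\le G^{-C_1}$. The lattice has side $\ell W$, where $W=\mathrm{poly}(G)$ does not otherwise depend on the program. For $D\ge2$ the Hamiltonian is classical.

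*Proof.* We first make the costs linear in the bits. Append to each register the claimed binary expansions of its cost coefficients. Let each predicate also check the claims at both ends, and charge the claimed costs. A false claim changes a cost by $O(G)$ and occurs only at an end of a violated edge. Hence (C1) still holds with a penalty $G'=O(G)$ in place of $G$. The registers now have $k=O(G)$ bits, and each coefficient is a linear function of these bits with weights $O(G)$.

Replace each vertex by a cube of side $W$. Store its register on $k$ consecutive sites along the first axis, at the same position in every cube.

For each edge $uv$ we build a sum $P_{uv}\ge0$ of bounded local terms. It acts on private work qubits in the two cubes and is diagonal in the registers. For fixed registers, its ground energy is zero if the predicate holds, and at least $\gamma=1/\mathrm{poly}(G)$ otherwise.

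*Case $D\ge2$.* Draw the circuit for the predicate in a lattice plane containing both registers. Each site holds a bounded number of wire values and implements a wire, a crossing or a gate. Charge one unit of energy for each local error and for rejection. A polynomial $W$ gives enough room, and $\gamma=1$.

*Case $D=1$.* Use the construction of [15] with $k',R_0=\mathrm{poly}(G)$, $R=2R_0$ and $W=k'R_0$. Place each register in the second block of its cube. Round $2$ flips qubit $i$ exactly when bit $i$ of the first register is one. The next rounds swap these qubits aside, and round $R_0+2$ loads the second register in the same way. The remaining rounds evaluate the predicate reversibly. Each loading gate sits at the register bit on which it depends, so its Hamiltonian term can be controlled locally by that bit.

A cube meets at most $2D$ edges, so a constant number $b_0(D)$ of qubits per site suffices. Set

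$$H(x)=c\Big[\sum_{uv}P_{uv}+\kappa'\sum_v\lambda_v(z_v,x)\Big],\qquad0\le\kappa'\le\gamma/G',$$

where $c$ is small enough to meet the norm bounds in (1). The registers are conserved. Once they are fixed, the $P_{uv}$ act on disjoint qubits. By (C1) with penalty $G'$, the ground energy is exactly $c\kappa'\ell^D\Phi(x)$. The energy density is therefore $c\kappa'W^{-D}\Phi(x)$. ∎

### 3. Property (III)

*Summary of the idea.* We use a grid of side $\ell\asymp s^2$ in which every vertex holds a copy of the address. The selected table entry must shift the total energy by about $\ell^{D-1}$. We therefore read it $\ell^{D-1}$ times, along routes that overlap so little that one violated edge spoils few readings.

*The code.* Fix an integer $r>4C_1/\beta$ and set $\zeta=1/r$. Implicit constants may now depend on $r$. Let $p=2^{\lceil(2/r)\log_2s\rceil}$, let $q$ be the least power of two greater than $rDp$, and put $\ell=q^r$. Then $q=O(s^{2/r})$ and $s^2\le\ell\le Cs^2$. Identify $\{1,\dots,\ell\}$ with $\mathbb F_q^r$, so that a grid vertex is $v=(v_1,\dots,v_D)\in(\mathbb F_q^r)^D$.

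The string $(a_1,\dots,a_d)$ has at most $rD\log_2p$ bits. Cut it into $rD$ pieces and pad with zeros. This encodes it injectively as a vertex $\bar a\in S^{rD}$, where $S\subset\mathbb F_q$ has $p$ elements. By interpolation there is a polynomial $P$ in $rD$ variables, of degree less than $p$ in each, with $P(\bar a)=T(a_1,\dots,a_d)$ for all $a$. Its total degree is at most $q-2$.

Choose an $\mathbb F_2$-linear map $\chi:\mathbb F_q\to\mathbb F_2$ with $\chi(1)=1$, and put $B(v)=\chi(P(v))$. Every univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Hence, for every vertex $u$,

$$T(a_1,\dots,a_d)=\bigoplus_{t\in\mathbb F_q\setminus\{0\}}B(\bar a+tu).\tag{C2}$$

*The routes.* The readout vertices form the set $U=\{u:u_1+\dots+u_D=0\}$, of size $\ell^{D-1}$. For $u\in U$, $t\ne0$ and $0\le i\le D$, define

$$v^{(i)}(a,t,u)=(u_1,\dots,u_i,\ \bar a_{i+1}+tu_{i+1},\dots,\bar a_D+tu_D).$$

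These vertices lead from $v^{(0)}=\bar a+tu$ to $v^{(D)}=u$. Let $\Lambda_i(a,t,u)$ be the full grid line in direction $i$ through $v^{(i-1)}$ and $v^{(i)}$.

For fixed $a,t,i$, this line determines $u_j$ for all $j\ne i$, and the condition $u\in U$ then determines $u_i$. Thus

$$u\mapsto\Lambda_i(a,t,u)\ \text{ is a bijection from }U\text{ to the lines in direction }i.\tag{C3}$$

*The program.* The register at $v$ contains an address $a_v$ and bits $y_v(t,i)$ for $t\neq0$ and $1\le i\le D$. We write $y_v(t,0)$ for the constant $B(v)$.

The *vertex condition* at $v$ requires $y_v(t,i+1)=y_v(t,i)$ whenever $0\le i<D$ and $v=v^{(i)}(a_v,t,u)$ for some $u\in U$. Such a $u$ exists exactly when

$$t\sum_{j\le i}v_j+\sum_{j>i}\big(v_j-(\bar a_v)_j\big)=0,$$

which a circuit of size $\mathrm{polylog}(s)$ can test.

An edge in direction $i$ is satisfied if both ends meet their vertex conditions, hold the same address, and agree on $y(t,i)$ for all $t$.

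Every vertex has cost $\phi(a_v,x)$. A readout vertex $u\in U$ has the additional cost $\omega Y_u$, where

$$Y_u=g\Big(a_u,\bigoplus_{t\ne0}y_u(t,D)\Big),\qquad\omega=\frac{\ell}{4s^2}=O(1).$$

The circuits at a vertex contain only one bit of the codeword $B$. All registers and circuits therefore have size $O(q\,\mathrm{polylog}(s)+s^\zeta)$. For large $s$ this is a grid program of size $G=\lceil s^{3/r}\rceil$, and $G\ge\omega(q+1)$.

*Configurations without violations.* Fix an address $a$. Set $a_v=a$ everywhere, and set $y_v(t,i)=B(\bar a+tu)$ for $v\in\Lambda_i(a,t,u)$. This is well defined by (C3) and satisfies every edge. By (C2), $Y_u=\theta(a)$ for all $u\in U$. The total cost is $\ell^D[\phi(a,x)+\theta(a)/(4s^2)]$. The best choice of $a$ gives $\ell^D\Phi_\theta(x)$.

*Arbitrary configurations.* Suppose that $V$ edges are violated. Call a grid line *bad* if it contains one of them. There are at most $V$ bad lines, and the address is constant along every other line.

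Join two independent uniform vertices by changing one coordinate at a time. The line used in direction $i$ is uniform among the $\ell^{D-1}$ lines in that direction. The two addresses therefore differ with probability at most $V/\ell^{D-1}$. Consequently, for some address $a^*$, the set $Z=\{v:a_v\ne a^*\}$ satisfies

$$|Z|\le\ell V.\tag{C4}$$

Call $u\in U$ *reliable* if $a_u=a^*$ and none of the lines $\Lambda_i(a^*,t,u)$ is bad. For each $t$ these lines form a connected route ending at $u$. If $u$ is reliable, all their vertices hold $a^*$ and meet the vertex condition. Hence $y_u(t,D)=B(\bar a^*+tu)$ for every $t$, and $Y_u=\theta(a^*)$.

By (C3), each bad line affects at most $q-1$ readout vertices. If $u$ is unaffected but $a_u\ne a^*$, then the whole line in direction $D$ through $u$ lies in $Z$. These lines are disjoint, so (C4) allows at most $V$ such vertices. In total, at most $qV$ readout vertices are unreliable. Using (C4) once more,

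$$\sum_{u\in U}Y_u\ \ge\ \ell^{D-1}\theta(a^*)-qV\ \ge\ \frac1\ell\sum_v\theta(a_v)-(q+1)V.$$

The total cost is therefore at least

$$\sum_v\Big[\phi(a_v,x)+\frac{\theta(a_v)}{4s^2}\Big]-\omega(q+1)V\ \ge\ \ell^D\Phi_\theta(x)-GV.$$

Thus the program enforces $\Phi_\theta$. Since $s^{-\beta}\le G^{-C_1}$ for large $s$, Lemma 3 proves (III). ∎

## Appendix D: Proofs of the lower bounds

Throughout, $\kappa=s^{-\beta}$, where $\beta>0$ is rational and small in terms of $\eta$. Every $\theta$ vanishes outside $\mathcal A_0$, a restriction that the circuit $g$ in (7) can impose.

### 1. Arbitrary learners: Theorem 1(b)

Suppose that the members of a finite family $\mathcal P\subset\mathcal F$ are more than $2\varepsilon$ apart in $L^1(\mathcal X)$, and take at most $A$ different values at each point. Once its randomness is fixed, a learner making $N$ adaptive queries has at most $A^N$ possible outputs on $\mathcal P$. Each output is $\varepsilon$-close to at most one member. Success probability $2/3$ therefore requires

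$$A^N\ge\tfrac23|\mathcal P|.\tag{D1}$$

*Case $D\ge2$ or $m\le2$.* Here $\alpha=d/2$. Take $\theta(a)=T(a_1,\dots,a_d)$ on $\mathcal A_0$, so that $(s/2)^d$ table entries matter. A greedy choice gives $2^{cs^d}$ tables, any two of which differ in at least a quarter of these entries.

By (I)–(III), the functions $\kappa\Phi_\theta$ belong to $\mathcal F$, are $c\kappa s^{-2}$ apart, and have $A=2$. Choose the largest power of two $s$ with $cs^{-2-\beta}>2\varepsilon$. Then (D1) gives $N\ge c\,\varepsilon^{-d/(2+\beta)}$.

*Case $D=1$ and $m\ge3$.* Write $a=(a',a'')\in\mathcal A_0$ with $a'=(a_1,a_2)$. Regard $a''$ as a binary vector with $M=(s/2)^{m-2}$ possible values. Let $\sigma(\xi,a')$ be an array of $K$ signs, where $\xi$ ranges over binary vectors of the same length. For each $\xi$, the function

$$\theta_\xi(a)=\tfrac12\big[1-\sigma(\xi,a')(-1)^{\xi\cdot a''}\big]$$

has the form (7). Place the $M$ corresponding chains end to end, without interactions between them. They have equal length, so the resulting energy density is

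$$\kappa\Big[\Phi_0+\sum_{a\in\mathcal A_0}\frac{1-\hat\sigma(a)}2\,\psi_a\Big],\qquad\hat\sigma(a)=\frac1M\sum_\xi\sigma(\xi,a')(-1)^{\xi\cdot a''}.$$

By (I), this family has $A\le M+1$.

Take norms with respect to the uniform measure on $\mathcal A_0$. For random signs, $\mathbb E\|\hat\sigma\|_4^4\le3M^{-2}$, so at least half of all arrays satisfy $\|\hat\sigma\|_4^4\le6M^{-2}$. Among these, greedily choose $2^{cK}$ arrays that differ pairwise in at least $K/4$ entries.

For two of them, let $u=\hat\sigma-\hat\sigma'$. Parseval's identity gives $\|u\|_2^2\ge1/M$, and Hölder's inequality gives

$$\|u\|_1\ge\|u\|_2^3/\|u\|_4^2\ge cM^{-1/2}.$$

By (II), the energy densities are at least $c\kappa s^{-2}M^{-1/2}\ge cs^{-(m+2)/2-\beta}$ apart. Choose the largest $s$ for which this exceeds $2\varepsilon$. Then (D1) gives $N\ge cs^m/\log s$. The resulting exponent tends to $2m/(m+2)$ as $\beta\to0$. ∎

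### 2. Linear predictors: Theorem 2(b)

Regard an address as an element of the field with $s^m$ elements. On $\mathcal A_0$, let $\theta(a)$ be one fixed bit of the value at $a$ of a uniformly random polynomial of degree at most three. These bits are uniform and four-wise independent. They have circuits of size $\mathrm{polylog}(s)$, so $f=\kappa\Phi_\theta\in\mathcal F$.

Fix the sample positions and the weights, and suppose that $N\le K/2$. By (I), at least $K/2$ of the bumps $\psi_a$ vanish at all samples. For such an $a$ and $x\in I_a$, equations (4) and (6) show that $X=\hat f(x)-f(x)$ is an affine function of the signs $(-1)^{\theta(a')}$. The coefficient of $(-1)^{\theta(a)}$ has modulus $\kappa/(8s^2)$.

Four-wise independence gives $\mathbb EX^2\ge\kappa^2/(64s^4)$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Hölder's inequality, $\mathbb E|X|\ge\kappa/(8\sqrt3\,s^2)$.

The plateaus in question have total volume at least $(K/2)(2s)^{-m}=4^{-m}/2$. Averaging over the sample positions, some $f$ in the family has $\mathbb E\,\mathcal E\ge cs^{-2-\beta}$. Choose the largest $s$ for which this exceeds $\varepsilon$. It follows that $N>K/2\ge c\,\varepsilon^{-m/(2+\beta)}$. ∎

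### 3. Efficient learners: Theorem 2(c)

Take a pseudorandom function [18] with $k$-bit keys and inputs, one output bit, and circuits of size at most $k^{c_0}$. Set $k=\lfloor s^{\zeta/(2c_0)}\rfloor$. On $\mathcal A_0$, let $\theta(a)$ be its value at the padded address. For large $s$, property (III) gives $\kappa\Phi_\theta\in\mathcal F$ for every key.

Suppose that a learner as in (c) exists. Run it with $\varepsilon=c_1\kappa s^{-2}$, where $c_1=4^{-m}/256$. For small $\beta$ and large $s$ it uses at most $K/2$ samples.

Consider the following test, which has oracle access to $\theta$. It generates a training set for $\kappa\Phi_\theta$, runs the learner, and draws a fresh uniform point $x$. It accepts if the prediction error at $x$ is at least $\kappa/(16s^2)$. Computing this error to accuracy $\kappa/(32s^2)$ suffices, so the test runs in time $\mathrm{poly}(s)=\mathrm{poly}(k)$.

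For pseudorandom $\theta$, Markov's inequality bounds the acceptance probability by $32c_1=4^{-m}/8$.

For truly random $\theta$, with probability at least $4^{-m}/2$ the point $x$ lies on a plateau whose bit influences no training label. The two possible values at $x$ then differ by $\kappa/(4s^2)$ and are equally likely. The test therefore accepts with probability at least $4^{-m}/4$.

This is a constant advantage for infinitely many $k$, contradicting pseudorandomness. ∎

### 4. Uniform error: Proposition 3

Once every cell of side $c\varepsilon$ contains a sample, nearest-neighbor prediction has uniform error at most $\varepsilon$. This proves the upper bound.

For the lower bound, take $m$ consecutive sites in a lattice of side $m$. Give site $j$ a bit $u_j$ and a spin $\sigma_j=\pm1$. For $0\le t\le1/2$, define

$$(m+2)H(x)=\sum_{j=1}^m\Big[u_j\sigma_j\big(x_j-\tfrac12\big)-(1-u_j)\frac tm\Big]+m\sum_{j<m}|u_j-u_{j+1}|.$$

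Configurations with nonconstant $u$ have positive energy. The energy density is therefore $f_t(x)=-c\max\{t,\|x-\frac12\mathbf 1\|_1\}$.

Choose $t=3\varepsilon/c$. The functions $f_0$ and $f_t$ differ by $3\varepsilon$ at the center of $\mathcal X$, but agree outside a set of volume at most $(2t)^m$. A learner's success probabilities on the two functions thus sum to at most $1+N(2t)^m$. This sum must be at least $4/3$, so $N=\Omega(\varepsilon^{-m})$. ∎

## Appendix E: Proof of Corollary 4

By the variational principle, $(o_1(x),\dots,o_m(x))$ is a supergradient of $f$ at $x$. Hence $o_j=\partial_jf$ almost everywhere.

*Upper bound.* Use Theorem 1(a) to learn $f$ to mean error $h^2$. Estimate $o_j$ by a difference quotient of $\hat f$ with step $\pm he_j$, where $e_j$ is the $j$th unit vector and the sign points toward the center of $\mathcal X$. The error in $\hat f$ contributes $O(h)$ to the mean error.

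By concavity, the corresponding quotient of $f$ differs from $\partial_jf(x)$ by at most $\partial_jf(x-he_j)-\partial_jf(x+he_j)$. This integrates over $\mathcal X$ to at most $4h$. Taking $h=c\varepsilon$ gives $N=\tilde O(\varepsilon^{-2\alpha})=\tilde O(\varepsilon^{-d})$.

*Lower bound.* Use the first family of Appendix D.1, and let $u$ be the difference of two of its members. For at least $K/4$ addresses $a\in\mathcal A_0$, we have $|u|=\kappa/(4s^2)$ on $I_a$ and $u=0$ on $I_{a+e_1}$. The boxes joining these pairs of plateaus are disjoint. Integrating along the first coordinate gives

$$\int_{\mathcal X}|\partial_1u|\ \ge\ \frac K4\,(2s)^{-(m-1)}\,\frac{\kappa}{4s^2}\ \ge\ cs^{-1-\beta}.$$

By (I), at almost every point the pair $(f,\nabla f)$ takes at most two values over the family. The counting argument (D1), applied to the functions $\partial_1f$, gives $N\ge cs^d$ whenever $cs^{-1-\beta}>2\varepsilon$. Hence $N\ge c\,\varepsilon^{-d/(1+\beta)}$ for every $\beta>0$. ∎
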